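# When Elitism Fails on Time-Linkage Problems: One Parent Versus Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Zhang, Chen and Yao (2021) showed that the elitist $(1+\lambda)$ EA with small $\lambda$ almost never solves the time-linkage problem $\mathrm{OneMax}_{(0,1^n)}$, whereas the non-elitist $(1,\lambda)$ EA does. We ask what the elitist algorithm lacks: a better mutation operator, more offspring, or more parents.

For every $\lambda$, we determine up to constant factors the best success probability of the $(1+\lambda)$ EA over all static unbiased mutation operators. It is $\Theta(1/n)$ for polynomial $\lambda$, and it vanishes exactly when $\lambda=2^{o(n)}$. For standard bit mutation we prove their conjecture that the failure persists for large $\lambda$, and we show that it ends at $\lambda=n^{\Theta(n)}$.

In contrast, the elitist $(2+1)$ EA finds the optimum in $O(n\log n)$ evaluations with constant probability. We derive a product formula for $\mu$ parents, which shows that a slowly growing $\mu$ gives success probability $1-o(1)$. This was previously known only for $\mu=\Omega(n)$.

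## 1 Introduction

A problem has the *time-linkage* property [Bos05] if the value of a solution depends on the solutions that came before it. Zheng, Chen and Yao [ZCY21] began the rigorous study of such problems with the benchmark $\mathrm{OneMax}_{(0,1^n)}$. They proved that the $(1+1)$ EA solves it with probability $O(n^{-1/3})$. They also proved that the $(\mu+1)$ EA solves it with probability $1-o(1)$ when $\mu$ exceeds a constant multiple of $n$, with a conditional expected runtime of $O(\mu n)$.

Zheng, Zhang, Chen and Yao [ZZCY21] extended the negative result to the $(1+\lambda)$ EA with $\lambda=o(n^{1/3})$ and conjectured it for larger $\lambda$. They then showed that two non-elitist algorithms succeed: the $(1,\lambda)$ EA in expected time $O(n^4\log n)$, and the compact genetic algorithm in expected time $O(n^3\log n)$.

These results suggest that elitism must be either abandoned or paid for with a linear population. However, the negative results concern only one-bit and standard bit mutation, and the positive one does not show that a large population is necessary. So we ask: **can any mutation operator rescue an elitist algorithm with one parent, and if not, how many parents are needed?**

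Our first answer is that no static unbiased operator can, unless $\lambda$ is exponential. Let $\kappa$ be the largest integer in $[1..n/2]$ with $\binom n{\kappa-1}\le\lambda$. The best success probability over all such operators is $\Theta(\kappa/n)$, see Theorem 6. For standard bit mutation the success probability is $O((1+\log_n\lambda)/n)$. For $\lambda=n^{cn}$ it tends to the sawtooth function $\frac12-c\lfloor\frac1{2c}\rfloor$ away from the discontinuities, see Theorem 7.

The intuition is that the first bit must be the last one to be corrected, which looks like an event of probability $1/n$. The difficulty is that the algorithm is not symmetric in the bit positions. Directly after its first bit changes from $1$ to $0$, it accepts an arbitrary loss in the number of ones, and an operator might exploit this. Indeed, a fixed *schedule* of unbiased operators exploits it and succeeds with constant probability, see Theorem 13. The main work is to show that no static operator can.

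Our second answer is that two parents suffice. From an initial population that contains a suitable individual, the $(2+1)$ EA succeeds with probability tending to $1/3$ or $2/5$, depending on how ties are broken. With $\mu$ parents the corresponding failure probability is $\Theta(2^{-\mu})\pm o(1)$, see Theorem 11. With restarts, the $(2+1)$ EA needs $O(n\log n)$ evaluations in expectation, which is below all runtime bounds in [ZCY21, ZZCY21].

Section 2 gives the problem and related work. Sections 3 and 4 treat one parent and several parents, Section 5 treats operator schedules, and Section 6 concludes.

## 2 Preliminaries

### 2.1 $\mathrm{OneMax}_{(0,1^n)}$

The function to be maximized is
$$f(x^{t-1},x^t)=\sum_{i=1}^n x_i^t-n\,x_1^{t-1}.$$
We use the encoding of [ZCY21, ZZCY21]. An *individual* is a pair $(h,x)$, where $x\in\{0,1\}^n$ and $h$ is the stored first bit of its parent. Mutating it to a string $y$ gives the individual $(x_1,y)$.

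The *pattern* of $(h,x)$ is $(h,x_1)$, and its *level* $z(x)$ is the number of zeros in $x$. Its fitness is $n-z(x)-nh$, so the optimum is $(0,1^n)$. Initial individuals are independent and uniform. A run *succeeds* if it ever generates the optimum. Throughout, $n$ is sufficiently large.

### 2.2 Literature Review on Elitism and Unbiased Mutation

Two lines of work are related to ours.

- **Time-linkage theory.** Besides [ZCY21, ZZCY21], Zheng and Yao [ZY23] studied randomized local search and the $(1+1)$ EA with other weights in place of $-n$. Yang and Zhou [YZ24] studied multiobjective algorithms on a reformulation of the problem. From [ZCY21] we take the stagnation states, the use of exchangeability of the zero-bits, and the view that individuals with pattern $(0,1)$ block places in a population.
- **General operators.** Unbiased operators were introduced by Lehre and Witt [LW12]. The unary ones are exactly those that flip a uniformly random set of bits whose size follows an arbitrary distribution [DDY20]. Doerr, Janett and Lengler [DJL23] analyzed this class on linear functions. Doerr and Lengler [DL17] studied the limits of elitist black-box algorithms, and Einarsson et al. [EGL⁺18] compared static and scheduled mutation rates. None of these works considers time-linkage.

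The waiting-time and takeover estimates in Section 4 are of the usual kind, see [Wit06].

### 2.3 Two Tools

Let $\Phi(x)=1-(1-x)^\lambda$. The standard estimate $\Phi(x)\ge\lambda x/(1+\lambda x)$, used for example in [RS14], gives
$$0\le\sigma\le\alpha x\quad\Longrightarrow\quad\lambda\sigma\le(\alpha+\lambda\sigma)\,\Phi(x).\tag{1}$$

We also use the following *stopping principle*. Suppose that in each generation of some phase, the expected reward is at most $\beta$ times the probability that this generation ends the phase for good. Then the expected total reward is at most $\beta$, because the phase ends at most once.

## 3 No Static Unbiased Operator Can Help One Parent

### 3.1 The $(1+\lambda)$ EA

A *static unbiased operator* is given by a distribution $(p_0,\dots,p_n)$. It draws a radius $r$ with probability $p_r$ and flips a uniformly random set of $r$ bits. Each string at distance $r$ is thus produced with probability $q_r=p_r/\binom nr$. The distribution may depend on $n$ and $\lambda$.

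> **Algorithm 1: $(1+\lambda)$ EA.** Start with a uniform individual $(h,x)$ and repeat:
> 1. Apply the operator to $x$ independently $\lambda$ times.
> 2. Choose the *winner* $y$ uniformly among the offspring of lowest level.
> 3. Replace $(h,x)$ by $(x_1,y)$ if the latter is at least as fit.

All offspring have the same stored bit, so the winner is a fittest offspring. With standard bit mutation this is the algorithm of [ZZCY21]. Its behavior depends on the pattern.

- With pattern $(0,0)$ or $(1,1)$, the winner is accepted if and only if $z(y)\le z(x)$.
- With pattern $(0,1)$, nothing is ever accepted again, and the run is *frozen*. The individual $(1,1^n)$ is also never left.
- With pattern $(1,0)$, every winner is accepted. We call such a generation *free*, and we call it a *fall* if $z(y)>z(x)$.

After a free generation the stored bit is $0$, and it stays $0$. Hence a run has at most one free generation. Once its first bit is $0$, the run succeeds if and only if the step that next flips this bit produces $1^n$.

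The *plain process* $Y_0,Y_1,\dots$ is the same algorithm on ordinary OneMax, stopped at the first time $T$ at which $Y_T=1^n$. Its *last jump* is $J=z(Y_{T-1})$. A run of Algorithm 1 coincides with a plain process until it freezes or falls. After a fall it coincides with a second plain process until it freezes.

### 3.2 Convergence Analysis

A *move* $(i,j)$ flips $i$ zeros and $j$ ones. From level $b$ it has probability $q_{i+j}\binom bi\binom{n-b}j$ and leads to level $b-i+j$. Let $K(b,c)$ be the probability that one offspring of a parent at level $b$ has level $c$, and let $F_b(c)=\sum_{c'\le c}K(b,c')$.

The probability that a given string of level $c$ is the winner equals its probability as a single offspring times a factor $G_b(c)$. This factor is $\lambda$ times the probability that an offspring of level $c$ wins against $\lambda-1$ independent others. So it is non-increasing in $c$, and
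$$\lambda(1-F_b(c))^{\lambda-1}\le G_b(c)\le\lambda.\tag{2}$$

We first collect three facts that hold for every unbiased operator.

**Lemma 1.** *Let $b\le n/8$.*

*(a) If $0\le c\le b-2$, then $K(b,c)\le\frac{2(c+1)}nK(b,c+2)\le\frac14K(b,c+2)$.*

*(b) If $1\le a<b$, then $F_b(a-1)\le\frac{a+1}{n-a}F_a(b-1)$.*

*(c) If $a\le b$, then $F_a(a)\le F_b(b)$ and $F_a(a-1)\le F_b(b-1)$.*

*Proof.* (a) Map each move $(i,j)$ from $b$ to $c$ to the move $(i-1,j+1)$, which has the same radius and leads to $c+2$. Since $j+1\le i\le b$ and $b-i=c-j$, the ratio of their probabilities is
$$\frac{b-i+1}{i}\cdot\frac{j+1}{n-b-j}\le\frac{c+1}{n-2b}\le\frac{2(c+1)}n .$$

(b) Let $\delta=b-a$. A move $(i,j)$ from $b$ to a level below $a$ has $i-j\ge\delta+1$. Map it to the move $(i-\delta,j+\delta)$ from $a$. This move has the same radius $r=i+j$ and ends at level $a-(i-j)+2\delta\le b-1$. Expanding the binomial coefficients gives
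$$\frac{\binom bi\binom{n-b}j}{\binom a{i-\delta}\binom{n-a}{j+\delta}}
=\frac{\binom na}{\binom nb}\cdot\frac{\binom rj}{\binom r{j+\delta}}
\le\frac{\binom na}{\binom n{a+1}}=\frac{a+1}{n-a},$$
where we used $j\le j+\delta\le r-j$. The maps in (a) and (b) are injective, so we may sum over the moves.

(c) Take two parents with nested sets of zeros and flip the same positions in both. The change in level is no larger for the parent with more zeros. ∎

Fix an integer $k$ with $4\le k\le n/16$. Start the plain process at level $a\ge1$ and *mark* one of the zeros. Let $s(a)$ be the probability that $T<\infty$, that $J\le k$, and that no accepted step before the last one flips the mark. By symmetry, this depends only on $a$. At most $k$ of the $a$ initial zeros can have this property in the same run, so $s(a)\le k/a$. Setting $s(0)=1$, we have
$$s(c)\le\frac{2k}{c+1}\qquad\text{for all }c\ge0.\tag{3}$$

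Let $\pi_a=(1-F_a(a))^\lambda$ be the probability that a free generation at level $a$ is a fall. The next lemma shows that frequent level-preserving moves make $s$ smaller than (3) indicates.

**Lemma 2.** *Let $2\le a\le n/8-1$, and put $u=F_{a+1}(a)$ and $\nu(c)=\sum_{i\ge1}q_{2i}\binom ci\binom{n-a}i$. Then*
$$\pi_a\,(a-1)\,s(a-1)\,\nu(a-1)\le4ku .$$

*Proof.* Start the plain process at level $a_0=a-1$. Let $a_t$ be its level at time $t$. Let $(i_t,j_t)$ be the move accepted in step $t\to t+1$, where a rejection counts as $(0,0)$. Given all moves, the flipped zeros are uniformly random subsets. So on $\{T<\infty\}$ the mark survives until time $T-1$ with conditional probability
$$\prod_{t=0}^{T-2}\frac{a_t-i_t}{a_t}=\frac J{a_0}\prod_{t=0}^{T-2}\Big(1-\frac{j_t}{a_{t+1}}\Big).$$
Let $W_t$ be the product of $1-i_v/a_v$ over all $v<t$ with $i_v=j_v$. Keeping only these factors on the right, we obtain
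$$(a-1)s(a-1)\le k\,E[W_T\mathbb 1_{T<\infty}].\tag{4}$$

Let $\Delta(c)=\nu(c)-\nu(c-1)=\sum_{i\ge1}q_{2i}\binom{c-1}{i-1}\binom{n-a}i$, which is non-decreasing in $c$. Condition on the past up to a time $t$ with $a_t=c\ge1$. By (2) and Lemma 1(c), $G_c(c)\ge\lambda\pi_a$. Therefore
$$E[W_t-W_{t+1}]=W_t\,G_c(c)\sum_{i\ge1}q_{2i}\binom ci\binom{n-c}i\frac ic\ \ge\ W_t\,\lambda\pi_a\Delta(c).$$

By Lemma 1(a) and (c), and since $\sum_{m\ge0}(2m+2)4^{-m}<4$, we have $\sum_{g\ge1}gK(c,c-g)\le4F_c(c-1)\le4u$. Hence
$$E[\nu(a_t)-\nu(a_{t+1})]\le\Delta(c)\,E[a_t-a_{t+1}]\le4\lambda u\,\Delta(c).$$

Now $W_t$ and $\nu(a_t)$ are non-increasing, and $\nu(0)=0$. Summing over time gives
$$\pi_a\nu(a-1)E[W_T\mathbb 1_{T<\infty}]
\le\pi_aE\sum_{t<T}W_t\big(\nu(a_t)-\nu(a_{t+1})\big)
\le4u\,E\sum_{t<T}(W_t-W_{t+1})\le4u .$$
Together with (4), this proves the lemma. ∎

The central step is to show that a fall is worth little more than staying at the same level.

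**Lemma 3.** *Let $B$ be the level of the winner for a parent at level $a\ge1$. Then*
$$E[\mathbb 1_{B>a}\,s(B)]\le s(a)+42k/n .$$

*Proof.* We may assume $\pi_a>0$. For $b_0>n/8$ we have $s(b_0)\le8k/n$. For $a<b_0\le n/8$ we will prove
$$s(b_0)\le s(a)+(8+24\Lambda)\frac kn+U,\qquad\text{where }\Lambda=\lambda F_a(b_0-1).\tag{5}$$
Here $U\ge0$ does not depend on $b_0$ and satisfies $\pi_aU\le10k/n$.

This suffices. Generate the levels of the $\lambda$ offspring from uniform random variables by inverting $F_a$. Then $F_a(B-1)$ is at most the minimum of these variables, so $E[\lambda F_a(B-1)]\le1$. Averaging (5) over $b_0=B$ gives the constant $8+24+10=42$.

To prove (5), define $\sigma_b=\sum_{c<a}K(b,c)s(c)$ for $a<b\le b_0$. By Lemma 1(a) and (3), for $d\le b-2$,
$$\sum_{c\le d}K(b,c)s(c)\le\frac{4k}nF_b(d+2).\tag{6}$$
Apply (6) to the terms of $\sigma_b$ with $c\le a-3$. For the other terms, (3) gives $s(c)\le6k/(a+1)$. Together with Lemma 1(b), this yields
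$$\lambda\sigma_b\le\frac{7k\lambda}{a+1}F_b(a-1)\le\frac{7k\lambda}{n-a}F_a(b-1)\le\frac{8k}n\Lambda.\tag{7}$$

Start the plain process at level $b_0$ with a marked zero. Consider the step that first reaches a level at most $a$, and say that it goes from $b$ to $c$. Give it the reward $s(c)$ if the mark was not flipped earlier and either survives this step or $c=0$. Otherwise give it no reward. By the Markov property, $s(b_0)$ is at most the expected reward. There are four cases.

*Case 1: $c=a$.* The contribution is at most $s(a)$.

*Case 2: $b\ge a+2$ and $c<a$.* A generation at level $b$ earns at most $\lambda\sigma_b$ in expectation. By (1), (6) and (7),
$$\lambda\sigma_b\le(4+8\Lambda)\tfrac kn\,\Phi(F_b(a+1)).$$
The last factor is the probability of moving to a level at most $a+1$. By the stopping principle, this case contributes at most $(4+8\Lambda)k/n$.

*Case 3: $b=a+1$ and $c\le a-2$.* We argue in the same way, using (6) with $d=a-2$ and the probability $\Phi(F_{a+1}(a))$ of leaving level $a+1$. This case also contributes at most $(4+8\Lambda)k/n$.

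*Case 4: $b=a+1$ and $c=a-1$.* First let $a\ge2$, and take $u$ and $\nu$ from Lemma 2. The relevant moves are the moves $(i+1,i-1)$ that avoid the mark. So a generation at level $a+1$ earns at most $\lambda\xi$ in expectation, where
$$\xi=s(a-1)\sum_{i\ge1}q_{2i}\binom a{i+1}\binom{n-a-1}{i-1}\le\frac a{n-a}\,s(a-1)\,\nu(a-1).$$
The inequality uses $\binom a{i+1}=\frac a{i+1}\binom{a-1}i$ and $\binom{n-a-1}{i-1}=\frac i{n-a}\binom{n-a}i$.

Put $U=\xi/u$, or $U=0$ if $u=0$, in which case $\xi=0$. By (1) and the stopping principle, the contribution is at most $\lambda\xi+U$. Since $\xi\le\sigma_{a+1}$, inequality (7) gives $\lambda\xi\le8\Lambda k/n$. Lemma 2 gives
$$\pi_aU\le\frac a{a-1}\cdot\frac{4k}{n-a}\le\frac{10k}n .$$

Now let $a=1$. A generation at level $2$ earns at most $\lambda q_2$. With probability at least $(1-p_0)^\lambda\,\Phi(2(n-2)q_2)$, no offspring is a copy of the parent and some offspring makes the move $(1,1)$. The winner is then accepted and flips at least one of the two zeros. So with conditional probability at least $1/2$ it flips the mark, after which no further reward is earned. By (1) and the stopping principle, the contribution is at most
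$$U=\Big(\frac1{n-2}+2\lambda q_2\Big)(1-p_0)^{-\lambda}.$$
Since $F_1(1)\ge p_0+(n-1)q_2$, we have $\pi_1\le(1-p_0)^\lambda e^{-\lambda(n-1)q_2}$. Hence $\pi_1U\le3/n$.

Adding the four cases gives (5). ∎

It remains to exclude long last jumps.

**Lemma 4.** *Suppose that $\lambda\sum_{k<r<n-k}q_r\le k/n$. Then Algorithm 1 generates the optimum from a parent of level greater than $k$ with probability at most $5k/n+O(n^{-2})$.*

*Proof.* First let $k<a<n-k$, and put $M_a=\binom a2\binom{n-a}2$. At level $a$, a plain process jumps to $1^n$ with probability at most $\lambda q_a$. The move $(a-2,2)$ leads to level $4<a$, so the process leaves level $a$ with probability at least $\Phi(q_aM_a)$. By (1) and the stopping principle,
$$\Pr[J=a]\le\lambda q_a+1/M_a$$
from any starting point. The sum over these $a$ is at most $k/n+O(n^{-2})$. A run follows at most two plain processes, so these levels contribute at most $2k/n+O(n^{-2})$.

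Now consider the levels of at least $n-k$. Except with probability $e^{-n/8}$, the initial level is at most $3n/4$. Then a success from such a level requires a fall from some level $a\le3n/4$ whose winner has level at least $n-k$ and first bit $0$. Call this property of an offspring $H$.

Given the radius $r$ and the level $c$ of an offspring, $H$ has probability
$$\mathbb 1_{c\ge n-k}\Big(1-\frac{a+r-c}{2a}\Big).$$
This is non-decreasing in $c$, while $G_a(c)$ is non-increasing. By Chebyshev's association inequality, the winner has property $H$ with probability at most
$$\sum_rp_r\Pr[H\mid r]\,E[G_a\mid r]\le\max_r\Pr[H\mid r],$$
where the conditional terms refer to a single offspring and we used $\sum_rp_rE[G_a\mid r]=1$. We bound the maximum as follows.

- For $r\le k$, the probability is $0$.
- For $r\ge n-k$, it is at most $k/n$, because the first bit must not be flipped.
- For $k<r<n-k$, it is at most $\sum_{i\le k}\binom ni/\binom nr\le2\binom nk/\binom n{k+1}\le3k/n$. ∎

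We can now prove the general upper bound.

**Theorem 5.** *Consider Algorithm 1 with any $\lambda$ and any static unbiased operator. Let $k\ge4$ be an integer with $\lambda\sum_{k<r<n-k}q_r\le k/n$. Then the success probability is at most $50k/n$.*

*Proof.* We may assume $k\le n/16$. By Lemma 4, it remains to bound the probability of a success from a parent of level at most $k$.

Couple the run with the plain process that starts from the same uniform string. Let $t_0$ be the first time at which the first bit of $Y_t$ is $0$, and let $a=z(Y_{t_0})$. The two processes agree until time $t_0$. A success requires $t_0<\infty$, unless the initial string is $1^n$.

From time $t_0$ on, regard the first bit as the mark. A success without a fall has conditional probability at most $s(a)$. By Lemma 3, a success after a fall has conditional probability at most $s(a)+42k/n$. Finally,
$$E[\mathbb 1_{t_0<\infty}\,s(a)]\le\Pr[\,1\le T<\infty,\ J\le k,\ (Y_{T-1})_1=0\,]\le k/n,$$
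because the law of the plain process is invariant under permutations of the positions. The total is at most $(2+42+5)k/n+O(n^{-2})\le50k/n$. ∎

### 3.3 Tightness

Recall that $\kappa$ is the largest integer in $[1..n/2]$ with $\binom n{\kappa-1}\le\lambda$.

**Theorem 6.** *The supremum of the success probability of Algorithm 1 over all static unbiased operators is $\Theta(\kappa/n)$, with constants independent of $\lambda$. In particular, it is $\Theta(1/n)$ for polynomial $\lambda$, and it is $o(1)$ if and only if $\lambda=2^{o(n)}$.*

*Proof.* For the upper bound we may assume $\kappa\le n/64$, so that $\lambda<\binom n\kappa$. With $k=4\kappa$,
$$\lambda\sum_{k<r<n-k}q_r\le\binom n\kappa\Big/\binom n{\kappa+1}=\frac{\kappa+1}{n-\kappa}\le\frac kn .$$
Theorem 5 now gives the bound $200\kappa/n$.

For the lower bound, condition on the initial pattern $(0,0)$, which has probability $1/4$. The initial level is then $a=1+\mathrm{Bin}(n-1,\frac12)$. If $\kappa\le100$, use one-bit mutation. It removes the zeros in uniformly random order, so the run succeeds with probability $1/a\ge1/n$.

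If $\kappa>100$, choose the radius uniformly from $[1..\rho]$, where $1\le\rho\le\kappa/10$ is fixed below. At level $b$, an offspring makes the best possible move $(\min\{\rho,b\},0)$ with probability at least $1/(\rho\binom n\rho)$. Moreover,
$$\frac{\lambda}{\rho\binom n\rho}\ge\frac{\binom n{2\rho+1}}{\rho\binom n\rho}\ge\frac1\rho\Big(\frac n{4\rho}\Big)^{\rho+1}\ge\frac{n^2\,5^{\rho-1}}{16\rho^3}\ge\frac{n^2}{32}.$$
So except with probability $ne^{-n^2/32}$, every winner of the plain process makes this move. Then the last jump is the number $J\in[1..\rho]$ congruent to $a$ modulo $\rho$, and the run succeeds with probability $J/a\ge J/n$. It remains to choose $\rho$ with $E[J]=\Omega(\kappa)$.

- If $\kappa\le1000\sqrt n$, take $\rho=\lceil\kappa/1000\rceil$. The law of $a$ is unimodal with point probabilities at most $1/\sqrt n$. Hence each residue has probability at most $1/\rho+1/\sqrt n\le3/\rho$, and $J>\rho/6$ with probability at least $1/2$.
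- Otherwise, take $m=\lceil5n/\kappa\rceil$ and $\rho=\lfloor n/(2m+1)\rfloor$, which lies in $[\kappa/12,\kappa/10]$. With probability at least $3/4$ we have $|a-n/2|\le\sqrt n$. Then $|a-(m+\frac12)\rho|\le2\sqrt n\le\rho/4$, so $J\ge\rho/4$.

The last two claims hold because $\kappa=O(1)$ for polynomial $\lambda$, and because $\kappa=o(n)$ is equivalent to $\log\lambda=o(n)$. ∎

The next theorem proves the conjecture stated at the end of Section 3 of [ZZCY21] and finds the scale at which it stops being true.

**Theorem 7.** *Consider Algorithm 1 with standard bit mutation of rate $1/n$.*

*(a) For every $\lambda$, the success probability is $O((1+\log_n\lambda)/n)$. It is thus $o(1)$ whenever $\lambda=n^{o(n)}$.*

*(b) Let $\lambda=n^{(c+o(1))n}$, where $c>0$ is a constant and $\frac1{2c}$ is not an integer. Then the success probability tends to $\frac12-c\lfloor\frac1{2c}\rfloor>0$.*

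*Proof.* (a) Since $q_r\le n^{-r}$, Theorem 5 applies with $k=4+\lceil\log_n\lambda\rceil$.

(b) Let $m=\lfloor\frac1{2c}\rfloor$ and $\gamma=\frac12-mc\in(0,c)$, and fix a small $\varepsilon>0$. An offspring flips more than $(c+\varepsilon)n$ bits with probability at most $2^nn^{-(c+\varepsilon)n}$. It flips exactly a prescribed set of at most $(c-\varepsilon)n$ bits with probability at least $n^{-(c-\varepsilon)n}/4$.

Hence, with probability $1-o(1)$, the plain process starts at a level in $(\frac12\pm\varepsilon)n$, and each of its first $m+1$ steps has the following two properties. It flips at most $(c+\varepsilon)n$ bits, and from level $b$ it gains at least $\min\{b,\lfloor(c-\varepsilon)n\rfloor\}$ levels.

In this event there is no fall, $T=m+1$, and $J=(\gamma\pm O(\varepsilon))n$. Moreover, only $O(\varepsilon n)$ zeros are ever created. The run succeeds if the first bit is $0$ in all of $Y_0,\dots,Y_m$, and only if it is $0$ in $Y_m$. By symmetry, both events have probability $\gamma\pm O(\varepsilon)\pm o(1)$. Now let $\varepsilon\to0$. ∎

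## 4 A Second Parent Can Help

### 4.1 The $(\mu+\lambda)$ EA

> **Algorithm 2: $(\mu+\lambda)$ EA.** Start with $\mu$ uniform individuals and repeat:
> 1. Independently $\lambda$ times, choose a uniform member and apply standard bit mutation of rate $1/n$.
> 2. Keep the $\mu$ fittest of the $\mu+\lambda$ individuals.

We treat both usual rules for ties. Rule O prefers offspring and breaks the remaining ties uniformly. Rule U breaks all ties uniformly. With $C\sim\mathrm{Bin}(\lambda-1,\frac1{e\mu})$, define
$$\theta=E\Big[\frac1{C+1}\Big]\ \text{ for Rule O},\qquad\theta=E\Big[\frac1{C+2}\Big]\ \text{ for Rule U}.$$
In this section $2\le\mu\le n^{1/12}$ and $\lambda\le n^{1/3}$. We have not optimized these exponents.

An individual is *live* if its pattern is $(0,0)$. It is *sterile* if its pattern is $(0,1)$ and it is not optimal. Let $\mathcal E$ be the event that some initial member is live, so that $\Pr[\mathcal E]=1-(3/4)^\mu$. Let $Z$ be the lowest level of a live member. Let $R$ be the number of evaluations until the end of the first generation that produces the optimum or leaves no live member. If $\mathcal E$ fails, put $R=0$.

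### 4.2 Runtime Analysis

**Lemma 8.** *Before time $R$, the value $Z$ never increases. From any moment before $R$, the expected number of further offspring created before $R$ in generations that start with $Z=b$ is at most $\lambda+6\mu n/b$. In particular, $E[R]=O(\mu n\log n+\lambda n)$.*

*Proof.* A live individual is removed only if every survivor is at least as fit. So $Z$ does not increase, and creating a live offspring of level below $Z$ either decreases $Z$ or ends the period considered.

For $b\ge2$, each offspring is live and of level below $b$ with probability at least $(b-1)/(e\mu n)$. For $b=1$, it is optimal with probability at least $1/(e\mu n)$. Both bounds are at least $b/(6\mu n)$. Completing the generation takes fewer than $\lambda$ more offspring. Summing over $b$ gives the last claim. ∎

### 4.3 Convergence Analysis

For $1\le L\le\mu$, we say that the population is in *state $(a,L)$* if the following conditions hold:

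- all members have positive fitness;
- $Z=a$;
- exactly $\mu-L$ members have level below $a$, and all of them are sterile and of level $a-1$.

The state is *clean* if the other $L$ members are live and of level $a$.

Once all members have positive fitness, this remains so, and no individual with stored bit $1$ is accepted again. From then on only offspring of live parents matter, and losing all live members means permanent failure.

Let $A=\lceil n^{1/5}\rceil$. We first show that the run is unlikely to fail above level $A$.

**Lemma 9.** *Conditional on $\mathcal E$, with probability $1-o(1)$ the population reaches state $(A,\mu)$ before time $R$.*

*Proof.* Consider the first $g_0=\lceil n^{1/4}\rceil$ generations. With probability $1-o(1)$, all initial levels lie in $n/2\pm n^{0.55}$, and no offspring in these generations flips its first bit or more than $n^{1/4}$ bits. Then all levels stay in $n/2\pm n^{0.6}$ and no new sterile individual appears. As at most $\mu-1$ members are sterile, a live member is always present.

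Each generation chooses a live parent with probability at least $1/\mu$. When it does, the number of members with stored bit $0$ increases, unless it is already $\mu$. Since $\mu^2=o(g_0)$, with probability $1-o(1)$ all members have positive fitness after generation $g_0$. We continue from there.

Call a later offspring *$a$-critical* if it is sterile, has level at most $a$, and is created in a generation that starts with $Z\ge a$. If $Z=b\ge a$, such an offspring must flip the first bit and at least $(b-a-1)^+$ other zeros. This has probability at most $1/(n\cdot((b-a-1)^+)!)$. By Lemma 8, from any moment the expected number of future $a$-critical offspring is at most
$$\sum_{b\ge a}\frac{\lambda+6\mu n/b}{n\cdot((b-a-1)^+)!}\le4\Big(\frac\lambda n+\frac{6\mu}a\Big)=:\varepsilon_a .$$
So there is at least one with probability at most $\varepsilon_a$. By the strong Markov property, there are at least two with probability at most $\varepsilon_a^2$.

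If the run fails in a generation that starts with $Z=a$, then all $\mu$ survivors are sterile and have level at most $a$. At least one of them is $a$-critical. If $a<n/2-n^{0.6}$, then all $\mu\ge2$ of them are. Hence the probability of failing with $Z>A$ is at most
$$\sum_{|a-n/2|\le n^{0.6}}\varepsilon_a+\sum_{A<a\le n}\varepsilon_a^2
=O\Big(n^{0.6-2/3}+\frac{\lambda^2}n+\frac{\mu^2}A\Big)=o(1).$$

Finally, a parent of level $A-1+m$ has an offspring of level below $A$ with probability at most $\binom{A-1+m}mn^{-m}\le(A/n)^m$. By Lemma 8, the probability that a live parent has such an offspring while $Z>A$ is at most
$$\sum_{b>A}\Big(\lambda+\frac{6\mu n}b\Big)\Big(\frac An\Big)^{b-A+1}=O\Big(\frac{\mu A}n\Big)=o(1).$$
So with probability $1-o(1)$, some generation starts with $Z=A$ and with no member below level $A$. ∎

From level $A$ on, the run is close to a simple Markov chain. In state $(a,L)$, call an offspring *notable* if its parent is live, it differs from its parent, and its level is at most $a$. A *round* lasts until the end of the first generation with a notable offspring. A *gain* is a move $(1,0)$, and a *swap* is a move $(1,1)$.

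**Lemma 10.** *Let $a\le A$ and $\eta=\mu^3\lambda A/n$. Up to total variation distance $O(\eta)$, a round that starts in state $(a,L)$ has the following outcome.*

| Notable offspring | Probability | Result |
|---|---|---|
| gain, first bit not flipped | $\frac{a-1}{2a}$ | state $(a-1,\mu)$ |
| gain, first bit flipped | $\frac1{2a}$ | the optimum if $a=1$; otherwise state $(a,L-1)$ if $L\ge2$, and failure if $L=1$ |
| swap, first bit not flipped | $\frac{a-1}{2a}$ | state $(a,L)$ |
| swap, first bit flipped | $\frac1{2a}$ | state $(a,L)$ if $L\ge2$; if $L=1$, failure with probability $\theta$ and otherwise state $(a,1)$ |

*Proof.* A notable offspring of a parent at level $a+m$ must flip at least $\max\{1,m\}$ zeros. So each offspring is notable with probability at most $(a+1)/n$.

We first show that the state becomes clean before the round ends. A generation without a notable offspring preserves the state and does not decrease the number of live members of level $a$. With probability at least $1/(4\mu)$, a generation copies such a member.

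Suppose that it does, that it has no notable offspring, and that the state is not clean. If fewer than $L$ members have level $a$, the number of live members of level $a$ increases. Otherwise it increases when a sterile member of level $a$ loses the tie, which under either rule has probability at least $1/(\mu+1)$.

Hence the expected number of generations until the state is clean or the round ends is at most $4\mu^2(\mu+1)$. A notable offspring appears during this time with probability $O(\eta)$. A clean state stays clean until the last generation of the round.

Now consider that last generation. With probability $1-O(\lambda A/n)$ it has exactly one notable offspring, and this offspring flips exactly one zero. It is then a gain or a swap, and the probabilities of these two cases have ratio $(n-1)/(n-a)=1+O(A/n)$. In both cases the flipped zero is the first bit with probability $1/a$.

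The results in the table follow from selection, except for the last row with $L=1$. There, the new sterile individual competes for one place with the old live member and its copies among the other $\lambda-1$ offspring. Up to total variation distance $O(\lambda A/n)$, the number of these copies is distributed as $C$. So the sterile individual takes the place with probability $\theta\pm O(\lambda A/n)$. ∎

**Theorem 11.** *Let $2\le\mu\le n^{1/12}$ and $\lambda\le n^{1/3}$. Conditional on $\mathcal E$, Algorithm 2 succeeds with probability $P_\mu\pm o(1)$, where*
$$P_\mu=\prod_{a=2}^\infty\Big(1-\frac{1+\theta}{a^{\mu-1}(a+\theta)}\Big).$$
*The same holds for the probability of succeeding by time $R$. Moreover, $P_2=\frac1{2+\theta}$ and $2^{-\mu}\le1-P_\mu\le2^{2-\mu}$.*

*Proof.* By Lemma 9 we may start in state $(A,\mu)$. In the chain given by the table, each round completes the current level with probability at least $1/4$. So the chain has at most $4A$ rounds in expectation. By Lemma 10, we can couple it with the run so that the two differ with probability $O(A\eta)=O(n^{-1/60})$.

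From $(a,\mu)$ with $a\ge2$, the chain reaches $(a,1)$ before level $a-1$ with probability $a^{-(\mu-1)}$. From $(a,1)$, it fails before reaching level $a-1$ with probability $(1+\theta)/(a+\theta)$. From $(1,\mu)$ it always succeeds, since $\mu\ge2$. Its success probability is therefore the product over $2\le a\le A$, which is $P_\mu+O(1/A)$.

For $\mu=2$ the factors are $\frac{a-1}a\cdot\frac{a+1+\theta}{a+\theta}$, and the product telescopes to $1/(2+\theta)$. The factor with $a=2$ gives $1-P_\mu\ge2^{-\mu}$. Finally, $\theta\le1$ gives
$$1-P_\mu\le2^{2-\mu}\sum_{a\ge2}\frac2{a(a+1)}=2^{2-\mu}.\qquad∎$$

For the $(2+1)$ EA we get $P_2=1/3$ under Rule O and $P_2=2/5$ under Rule U. The mechanism is simple. With one parent, a premature flip of the first bit at level $a$ is fatal and has probability about $1/a$, and these probabilities have a divergent sum. With two parents it must happen twice, and $\sum_a1/a^2$ converges.

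**Corollary 12.** *In the range of Theorem 11, the following hold without conditioning.*

*(a) Algorithm 2 succeeds with probability $1-o(1)$ if and only if $\mu\to\infty$.*

*(b) There is a constant $D$ such that the $(2+1)$ EA finds the optimum within $Dn\ln n$ evaluations with probability at least $1/8$. If it is restarted every $Dn\ln n$ evaluations, its expected runtime is $O(n\log n)$.*

*Proof.* The success probability is at least $(1-(3/4)^\mu)(1-2^{2-\mu})-o(1)$, and the failure probability is at least $\frac7{16}2^{-\mu}-o(1)$. This gives (a).

For (b), success by time $R$ has probability at least $\frac7{16}\cdot\frac13-o(1)$. By Lemma 8 and Markov's inequality, $\Pr[R>Dn\ln n]\le1/100$ for a suitable $D$. Since $\frac7{48}-\frac1{100}>\frac18$, the claim follows. ∎

By Theorem 6, the $(1+\lambda)$ EA with polynomial $\lambda$ needs $\Omega(n)$ independent runs in expectation, whichever static unbiased operator it uses.

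## 5 Beyond Static Operators

Theorem 6 is not a consequence of unbiasedness alone. It fails as soon as the operator may depend on the generation number, even if the choice uses no feedback from the run.

**Theorem 13.** *There is a fixed sequence of unbiased operators, one per generation, with which Algorithm 1 with $\lambda=n^4$ succeeds with probability at least $1/8-o(1)$.*

*Proof.* Let $S_r$ flip exactly $r$ bits. Let $V$ flip two bits with probability $n^{-7/2}$ and all $n$ bits otherwise. Use $S_2$ for the first $\lceil n/4+n^{2/3}\rceil$ generations, and then repeat the cycle $S_2,V,S_3$. With probability $1-o(1)$, each use of $S_r$ in the first $n^2$ generations produces every string at distance $r$.

With probability $1/8-o(1)$, the initial pattern is $(1,1)$ and the initial level is odd and lies in $n/2\pm n^{2/3}$. The level then drops by two per generation until it is $1$. At level $1$, each use of $S_2$ moves the zero to a uniformly random other position. At most $2n^{2/3}$ such generations precede the first cycle, so with probability $1-o(1)$ the pattern is still $(1,1)$ when the cycles start.

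At level $1$ with pattern $(1,1)$, the operator $S_2$ moves the zero to the first position with probability $1/(n-1)$. The operator $V$ does so with probability $O(n^{-3/2})$, and all offspring of $S_3$ are rejected. So with probability $1-o(1)$, the zero first arrives there in an $S_2$ generation, within $n^{5/4}$ cycles.

The following $V$ generation is free. With probability $1-o(1)$ it contains two-bit offspring, and none of them flips the first bit. The run then falls to level $3$ with pattern $(0,0)$, and $S_3$ produces the optimum. ∎

## 6 Conclusion and Outlook

On $\mathrm{OneMax}_{(0,1^n)}$, elitism fails because it is combined with a single parent. With one parent, no static unbiased operator and no subexponential number of offspring gives a constant success probability, and we determined the best possible probability up to constant factors. With two parents, standard bit mutation gives a constant success probability in $O(n\log n)$ evaluations. A slowly growing population makes success almost certain.

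Three questions remain open. Theorem 11 is conditional on a live initial member, and we have only bounded the unconditional limit. Its proof requires $\lambda\le n^{1/3}$, and the success probability of two parents for much larger $\lambda$ is unknown. Finally, it would be interesting to know whether Theorem 6 extends to the weaker negative weights of [ZY23], for which the pattern $(0,1)$ need not freeze the run.
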